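# What Experiments Can Distinguish: Causal Structures with Continuous and Latent Variables

Claude

*Autonomous unpublished manuscript*

I characterize which acyclic causal structures over continuous variables can be told apart by a statistical test with error control, for any arrangement of latent variables and any set of surgical experiments. The tests may be adaptive, subject to a condition that excludes the exact replay of observed values. A structure is testable only through the interventions and the sources of randomness that can reach each variable, and this yields a necessary and sufficient graphical criterion. When one latent variable confounds all observed variables, more is true: if two structures entail the same independences in each experiment, then every parameterization of one that has conditional densities is reproduced exactly by the other.

**1. Introduction.** A causal structure predicts how a system responds when some of its variables are set from outside. One therefore expects that rival structures can be told apart by experiment. Eberhardt (2013) showed how latent variables frustrate this expectation. In figure 1, the variables $x,y,z$ are observed and $u,v$ are not.

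$$
\begin{array}{ll}
\text{Structure 1:} & x\to y\to z,\qquad x\leftarrow u\to z,\qquad y\leftarrow v\to z,\qquad x\to z\\
\text{Structure 2:} & x\to y\to z,\qquad x\leftarrow u\to z,\qquad y\leftarrow v\to z
\end{array}
$$

Figure 1.

He gave binary parameterizations of these structures that agree under passive observation and under every intervention on a single variable. He conjectured that similar pairs exist for $N$ variables and experiments on up to $N-2$ of them, and he left open how common they are. Behind both questions lies a general one. Given a set of experiments, exactly which structures can be distinguished without parametric assumptions?

I address this question for continuous variables, in two senses. The first asks whether a test with a guaranteed error rate can reject one structure when the other is true. I answer it for all latent structures and all sets of experiments, under a condition on how values are assigned. The second is Eberhardt's, and asks whether the experimental distributions can be identical. For models with conditional densities, I answer it for structures with a confounder of all variables, and for the presence of a given arrow when all single-variable experiments are available.

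Several lines of work bear on the question. Given exact and faithful distributions, about $\log_2N+1$ experiments identify a structure without latent variables (Eberhardt, Glymour, and Scheines 2005). For discrete variables, Ansanelli, Wolfe, and Spekkens (2024) determine which latent structures are distinguishable when every subset of the variables can be manipulated. Mazaheri, Zhang, and Uhler (2026) recover a robust form of the transitive closure from experiments of bounded size.

On the negative side, Shah and Peters (2020) proved that a valid test of conditional independence given a continuous variable has no power (see also Boeken et al. 2026). Fawkes et al. (2025) give related limits on comparing trials with observational studies. Gunsilius (2021) proved Pearl's (1995) conjecture that an instrument for a continuous treatment cannot be tested. These results concern particular constraints or structures. I borrow the central idea of Pearl, Gunsilius, and Shah and Peters, that a continuous variable can carry hidden information, and determine what survives it in general. The new difficulty is that interventions overwrite the hidden information, while one set of mechanisms has to serve for all experiments.

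**2. Underdetermination Characterized.** Let $V$ be a set of $N$ observed variables with values in $[0,1)$; real variables can be rescaled. A *structure* $G$ is a directed acyclic graph over $V$ and finitely many latent variables, which I take to have no parents (see Evans 2016). Its *sources* are the latent variables and the error terms, one for each observed variable. In a *model* of $G$ the sources are independent, and each observed variable is a measurable function of its parents and its error term. A model is *regular* if each observed variable has a conditional density given any values of its observed and latent parents. Nondegenerate linear Gaussian models are regular.

An *experiment* is a proper subset $S$ of $V$ whose members are set surgically. The other observed variables are *free*, and $S=\emptyset$ is passive observation. A *design* is a nonempty set $\mathcal E$ of experiments. A *behavior* is a family of distributions $P_S(\cdot\mid x)$ of the free variables, for all $S\in\mathcal E$ and all assignments $x$ to $S$. Two models with the same behavior are *twins*.

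A *test* runs experiments from the design on fresh units, chooses each $S$ and $x$ in the light of earlier results, and may at some point stop and reject. It has *level* $\alpha$ for a structure $H$ if it rejects with probability at most $\alpha$ under every model of $H$. It is *admissible* if there is a fixed probability measure $\mu$ on $[0,1)$ such that, given the past and the choice of $S$, the law of $x$ is absolutely continuous with respect to the product measure $\mu^S$. This covers ordinary randomization, adaptive choices with a density, and arbitrary adaptive choices among numbers with finitely many digits.

Write $G_S$ for $G$ with all influences on $S$ removed, including those of the error terms. For a free variable $t$, let

- $I_G(S,t)$ be the set of members of $S$ with a directed path to $t$ in $G_S$;
- $A_G(S,t)$ be the set of sources with a directed path to $t$ in $G_S$, including the error term of $t$.

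In any model of $H$, the value of $t$ is determined by the set $I_H(S,t)$, the values assigned to it, and the sources in $A_H(S,t)$. Call anything that meets just this requirement a *network model* of $H$. Such models resemble the networks studied in connection with Bell's theorem (Fritz 2012). They do not require that a cause screen off its effects from anything, or that setting a variable have the same consequences as finding it at the same value.

The first result is that $H$ has no other testable content (theorem 1, app. A). Suppose that the true behavior has densities. If each of its finite tables of probabilities can be approximated by network models of $H$, then no admissible test of level $\alpha$ rejects $H$ with probability above $\alpha$, at any sample size. Otherwise a simple test rejects $H$ with exponentially small error. Assuming positivity and faithfulness changes nothing.

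The idea is that each variable writes what it knows into its later digits, in a code that looks like noise. An intervention replaces these digits with an invalid codeword. The children of the variable can therefore tell that it was set, and can pass this information on.

To compare two structures, fix a source $\sigma$ of $G$. Link two experiments $S,S'\in\mathcal E$ if some variable $t$, free in both, satisfies

$$\sigma\in A_G(S,t)\cap A_G(S',t)\qquad\text{and}\qquad I_H(S,t)=I_H(S',t).$$

Such a variable needs $\sigma$ in both experiments and, in $H$, cannot tell them apart. Call the connected components of this relation the *$\sigma$-clusters*. Write $G\preceq H$ if two conditions hold:

(I) $I_G(S,t)\subseteq I_H(S,t)$ for every $S\in\mathcal E$ and every free $t$.

(II) For every source $\sigma$ of $G$ and every $\sigma$-cluster, $H$ has a single source $\tau$ such that $\sigma\in A_G(S,t)$ implies $\tau\in A_H(S,t)$, for all $S$ in the cluster and all free $t$.

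Both can be checked in time polynomial in the sizes of the graphs and the design. They are the exact criterion (theorem 2, app. B): *$G\preceq H$ if and only if no admissible test of $H$ has power above its level against any model of $G$ whose behavior has densities.*

The clusters matter. Let $G$ have one latent cause of three otherwise unconnected variables, and let $H$ have a separate latent cause for each pair. Each single-variable experiment leaves two free variables, which share a source in both structures. But the three experiments form one cluster, (II) fails, and together they can refute $H$. Ansanelli et al. (2024) also stress such comparisons across experiments.

Two consequences stand out. First, under experiments on at most $k$ variables, every structure $G$ satisfies $G\preceq C$ for a Markov chain $C$ of order $k+1$ *without latent variables* (corollary 1). For behaviors with densities, admissible tests can therefore establish neither that a confounder exists nor that some variable has more than $k+1$ direct causes. Second, even if causal sufficiency is granted, such tests need $N$ experiments, each on at least $N-2$ variables, to separate all structures over $N\ge3$ variables (corollary 2). The logarithmic bound does not survive the demand for error control.

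With confounding, the obstacle goes beyond finite samples. If the two ends of every observed arrow of $H$ share a latent parent, the same criterion decides whether the distributions themselves can be approximated in total variation (theorem 1c). If both structures have a latent parent of all observed variables, the agreement can be made exact: they entail the same independences in each experiment if and only if *every* regular model of either has a twin in the other (theorem 3, app. C). Similarly, every regular model of structure 1 in figure 1 has a twin in structure 2, for passive observation and single interventions. Among regular models of that structure, Eberhardt's phenomenon has no exceptions.

**3. Interventionism.** Woodward (2003) defines a direct cause by an experiment that varies the cause while holding all other variables fixed. One might hope that smaller experiments can usually establish what this one defines.

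Let $G$ be any structure with an observed arrow $s\to t$. Call any other observed variable a *potential mediator* if it is neither an ancestor of $s$ nor a descendant of $t$. Unless some experiment sets $s$ and every potential mediator, and leaves $t$ free, every regular model of $G$ has a twin without the arrow. Conversely, one such experiment, together with the single-variable experiments, excludes all such twins for some regular models (corollary 3). So an experiment close to Woodward's is unavoidable. The twin need not be faithful in general. But if $G$ is complete and has a confounder of all variables, it is faithful whenever the original is. Taking $s$ first and $t$ last gives Eberhardt's conjecture for continuous variables, for every regular parameterization of that structure.

The results have limits. Admissibility cannot be dropped. Suppose that one could observe $(a,b)$ and then set $a$, on a new unit, to exactly the observed real number, obtaining $b'$. The unconfounded structure $a\to b$ implies that $(a,b)$ and $(a,b')$ have the same distribution, and this can be tested against a common cause. I do not characterize tests that use such replay, although they cannot separate twins. Nor do I characterize exact equivalence for arbitrary latent structures.

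Finally, the mimicking mechanisms are extremely sensitive to their inputs, and the exact twins need not be regular. A scientist may well refuse to take them seriously. But that refusal is a substantive assumption about mechanisms. Eberhardt argued that experiments depend on such assumptions. For continuous variables and admissible tests, conditions (I) and (II) say exactly where the dependence begins.

## Appendix A

All maps and kernels are Borel. Each source $\sigma$ carries an independent uniform variable $U_\sigma$, which can encode any random element of a standard Borel space. Write $[x]_m$ for the first $m$ binary digits of $x$, coordinatewise for vectors. With $\|\cdot\|$ denoting total variation distance, put

$$d_\mu(P,Q)=\sum_{S\in\mathcal E}\int\|P_S(\cdot\mid x)-Q_S(\cdot\mid x)\|\,\mu^S(dx).$$

**Lemma 1:** Let $t\notin S$ and $I_G(S,t)\subseteq J\subseteq S$. Then $I_G(J,t)=I_G(S,t)$ and $A_G(J,t)=A_G(S,t)$. In any model, $t$ takes the same value under $(S,x)$ as under $(J,x_J)$, and this value is a function of $x_J$ and the sources in $A_G(J,t)$.

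**Proof:** Each observed ancestor of $t$ in $G_S$ lies in $J$ or outside $S$. It therefore has the same parents and the same equation in both experiments. QED

Formally, a network model of $H$ is a family of arbitrary functions $g_{t,J}$. Under $(S,x)$ it produces

$$X_t=g_{t,J}\big(x_J,\,U_{A_H(J,t)}\big),\qquad J=I_H(S,t).$$

By lemma 1, every model of $H$ gives a network model with the same behavior.

For a finite $F\subset[0,1)$ and an integer $m$, the *table* of a behavior lists the probabilities of the values of $[X_{V\setminus S}]_m$, for all $S\in\mathcal E$ and $x\in F^S$. A behavior is *compatible* with $H$ if each of its tables is a limit of tables of network models of $H$.

A *histogram model* has finite-valued latent variables and a resolution $d$. The first $d$ digits of each observed variable have a distribution that depends only on its latent parents and on the first $d$ digits of its observed parents. The later digits are independent fair coins. Histogram models are regular.

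**Theorem 1:** Let $P$ be a behavior in which every $P_S(\cdot\mid x)$ has a Lebesgue density.

(a) If $P$ is compatible with $H$, then an admissible test that rejects with probability at most $\alpha$ under every histogram model of $H$ also does so under $P$.

(b) If $P$ is not compatible with $H$, there are admissible tests, using $n$ runs of each of finitely many fixed assignments, whose error probabilities decrease exponentially in $n$, under $P$ and uniformly over all models of $H$.

(c) Suppose that the ends of every arrow of $H$ between observed variables share a latent parent. Then $P$ is compatible with $H$ if and only if, for every $\mu$ and every $\varepsilon>0$, some model of $H$ has a behavior $Q$ with $d_\mu(P,Q)<\varepsilon$.

**Proof:** For (b), choose a table of $P$ at distance $\delta>0$, in the maximum norm, from all network tables. Estimate it by frequencies, and reject if the estimate is within $\delta/2$ of the table of $P$. Hoeffding's inequality gives the claim.

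For (a), fix a test with reference measure $\mu$. The probability of rejection is the increasing limit of the probabilities of rejection within $n$ runs. So I may assume that there are exactly $n$ runs, adding idle ones if necessary. The *transcript* is the list of experiments, assignments, and outcomes.

*Step 1: Approximation.* Call a behavior $R$ *simple* if, for some integers $m,b$ and functions $h_{t,J}$, it is generated by

$$[X_t]_m=h_{t,J}\big([x_J]_b,\,[U_{A_H(J,t)}]_b\big),\qquad J=I_H(S,t),$$

with all later digits independent fair coins. I claim that $d_\mu(P,R)$ can be made arbitrarily small with $R$ simple.

Let $P^m$ be $P$ with all digits after the $m$th replaced by fair coins. The dyadic averages of a density converge to it in $L^1$, so $d_\mu(P,P^m)\to0$ by dominated convergence. Fix a large $m$, and let $\phi_S(x)$ be the vector of probabilities of $[X_{V\setminus S}]_m$ under $P_S(\cdot\mid x)$.

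For each variable and each dyadic interval of length $2^{-b}$, independently draw a representative from $\mu$ conditioned on that interval. For null intervals choose any point. Let $\xi(x)$ replace each coordinate of $x$ by its representative. If $x$ has law $\mu^S$, then $x$ and $\xi(x)$ have the same conditional law given $[x]_b$. Hence

$$\mathbb E\,\big|\phi_S(x)-\phi_S(\xi(x))\big|\le 2\,\mathbb E\,\big|\phi_S(x)-\mathbb E(\phi_S(x)\mid [x]_b)\big|,$$

which tends to zero by martingale convergence. So we can fix $b$ and the representatives to make $\sum_S\int|\phi_S(x)-\phi_S(\xi(x))|\,\mu^S(dx)$ small.

Let $F$ be the set of representatives. By compatibility, choose a network model $g$ whose table for $(F,m)$ is close to that of $P$. As $t$, $J$, and $[x_J]_b$ vary, the expressions $[g_{t,J}(\xi(x_J),\cdot)]_m$ are finitely many finite-valued functions of the sources. Each can be altered on a set of arbitrarily small probability so that it depends on only finitely many digits of its arguments. After increasing $b$, these functions define the required $R$.

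*Step 2: Reduction to simple behaviors.* Coupling the runs one at a time shows that the transcript laws under $P$ and $R$ differ in total variation by at most

$$\sum_{i=1}^n\mathbb E_P\,\|P_{S_i}(\cdot\mid x_i)-R_{S_i}(\cdot\mid x_i)\|.$$

On the event $S_i=S$, the law of $x_i$ under $P$ is absolutely continuous with respect to $\mu^S$. The sum therefore tends to zero with $d_\mu(P,R)$. It suffices to show that the test rejects with probability at most $\alpha$ under each simple $R$. Fix one.

*Step 3: The mimicking models.* The coding is adapted from the encode-then-encipher method of Bellare and Rogaway (2000). A *record* lists some set variables and some sources, each with a string of $b$ digits. Encode records as strings of a fixed length $r$. Choose a large integer $a$ and put $B=r+2a$.

For each arrow $v\to c$ of $H$ between observed variables, reserve a block of $B$ digit positions of $X_v$ after position $m$, with disjoint blocks for different children. Choose a permutation $\pi_{vc}$ of $\{0,1\}^B$. In the model $M_\pi$, a free variable $t$ proceeds as follows.

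1. It starts a record $\rho_t$ with the first $b$ digits of its error term and of its latent parents.
2. For each observed parent $v$, it applies $\pi_{vt}^{-1}$ to the block of $X_v$ reserved for $t$. If the result has the form $(0^a,\rho,z)$, it adds the entries of $\rho$. Otherwise it enters $v$ as set, with digits $[X_v]_b$.
3. Taking $J$ to be the variables entered as set, it computes its first $m$ digits by applying $h_{t,J}$ to the record.
4. For each child $c$, it writes $\pi_{tc}(0^a,\rho_t,z)$ in the block for $c$, where $z$ is a fresh uniform string of $a$ digits. Its other digits are fresh fair coins.

If a record is malformed or does not supply the arguments of some $h_{t,J}$, use fixed defaults. Each $M_\pi$ is a histogram model of $H$.

*Step 4: The test cannot notice.* Choose the permutations uniformly and independently, once for all $n$ runs, and reveal their values only when needed. To answer a new query to $\pi_{vc}$ or its inverse, propose a uniform string of $B$ digits, and redraw if that string is already in use. Each permutation receives at most one new query per run. Consider four kinds of failure:

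(i) a proposal has to be redrawn;

(ii) an argument $(0^a,\rho_t,z)$ is already in use;

(iii) the proposal for a new inverse query begins with $0^a$;

(iv) a block of a value assigned to $v$ equals the same block of a value that $v$ took as a free variable in an earlier run.

Until a failure occurs, every block written is a fresh uniform proposal, and the record of every free parent is read correctly. Every set parent is recognized as set: its block either is new or repeats an earlier inverse query, and in both cases the answer lacks the prefix $0^a$. By induction along the causal order, $\rho_t$ lists exactly $I_H(S,t)$ and $A_H(S,t)$, with the correct digits.

Now generate a transcript under $R$ from the same sources, coins, and randomness of the test, always filling the blocks of free variables with the first proposals. The two transcripts agree until the first failure.

For a single query, (i), (ii), and (iii) have probabilities at most $n2^{-B}$, $n2^{-a}$, and $2^{-a}$. Together they contribute at most $3N^2n^22^{-a}$.

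The probability that the first failure is of kind (iv) is at most the probability of that coincidence in the transcript under $R$. The law of this transcript does not depend on $a$. By admissibility, it is absolutely continuous with respect to the finite measure

$$\nu=\Big(\sum_{S\in\mathcal E}\delta_S\otimes\mu^S\otimes\mathrm{Leb}^{V\setminus S}\Big)^{\otimes n}.$$

The coincidence has $\nu$-measure at most $N^2n^2|\mathcal E|^n2^{-B}$, so its probability tends to zero as $a\to\infty$.

Thus the average over $\pi$ of the transcript laws of $M_\pi$ converges in total variation to the transcript law of $R$. Each $M_\pi$ is rejected with probability at most $\alpha$, and hence so is $R$. This proves (a).

For (c), suppose that $P$ is compatible, and choose $R$ by step 1. Make each $\pi_{vc}$ a uniformly distributed component of a latent parent shared by $v$ and $c$. This gives a single model of $H$. Step 4 with $n=1$, where (iv) cannot occur, puts it within $3N^22^{-a}$ of $R$ at every assignment. For the converse, take $\mu$ uniform on $F$. QED

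In (a), it is enough to assume the level on a dense set of parameters for each resolution and each choice of latent state spaces, since rejection within $n$ runs has a probability continuous in the parameters. For a discrete Bayes net, the unfaithful parameters have Lebesgue measure zero (Meek 1995). So almost every histogram model is positive and is faithful to each $H_S$ under almost every independent randomization of the leading digits. Restricting $H$ to these models does not help.

## Appendix B

**Theorem 2:** Let $G$ and $H$ be structures over $V$, and let $\mathcal E$ be any design. The following are equivalent:

(a) $G\preceq H$.

(b) Every model of $G$ has the behavior of a network model of $H$.

(c) For every $\alpha$, every admissible test of level $\alpha$ for $H$ rejects with probability at most $\alpha$ under every model of $G$ whose behavior has densities.

If they fail, some histogram model of $G$ is incompatible with $H$.

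**Proof:** Assume (a), and take a model of $G$. For a source $\sigma$ of $G$ and $S\in\mathcal E$, let $\tau(\sigma,S)$ be the source that (II) provides for the $\sigma$-cluster of $S$. Let each source $\tau$ of $H$ carry independent uniform variables $U_{\tau,\sigma}$, one for each $\sigma$.

Fix $t$ and $J=I_H(S,t)$. By (I), $I_G(S,t)\subseteq J\subseteq S$. By lemma 1, the value of $t$ in the given model is a function $f_{t,J}$ of $x_J$ and the sources in $A_G(J,t)=A_G(S,t)$.

Let $\sigma$ be one of these sources. All experiments $S'\in\mathcal E$ that leave $t$ free and have $I_H(S',t)=J$ are linked through $t$, so $\tau(\sigma,S')$ is the same for all of them. By (II), this source belongs to $A_H(J,t)$. We may therefore define $g_{t,J}$ as $f_{t,J}$ with each $U_\sigma$ replaced by $U_{\tau(\sigma,S),\sigma}$. Within one experiment, all variables use the same replacement for $U_\sigma$, and different sources have independent replacements. The behavior is unchanged, which proves (b).

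Statement (b) implies (c) by theorem 1a. It remains to find an incompatible histogram model when (a) fails, since theorem 1b then refutes (c).

*Suppose that (I) fails*, with $s\in I_G(S,t)\setminus I_H(S,t)$. In the *disjunctive model* of $G$, the first digit of each variable is the maximum of the first digits of its observed parents, or 0 if there are none. The other digits are fair coins. Setting all of $S$ to 0 makes the first digit of $t$ equal to 0. Changing the value of $s$ to $1/2$ makes it 1. In a network model of $H$, the distribution of $t$ is the same under both assignments. So the disjunctive model is incompatible with $H$.

*Suppose that (II) fails* for a source $\sigma$ and a cluster $\mathcal K$. Modify the disjunctive model by including the first digit of $U_\sigma$ in the maximum at every variable that $\sigma$ directly influences. Assign 0 to all set variables. In each $S\in\mathcal K$, the variables in

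$$D_S=\{t\notin S:\sigma\in A_G(S,t)\}$$

then have a common first digit, which is a fair coin.

Now take any network model of $H$. For $S\in\mathcal K$ and $t\in D_S$, let $Y_{S,t}$ be the first digit of $t$ under the zero assignment to $S$. All these digits are functions of the same sources. Put

$$\delta=\sum_{S\in\mathcal K}\Pr(\text{the }Y_{S,t},\ t\in D_S,\text{ are not all equal}).$$

If $S$ and $S'$ are linked through $t$, then $Y_{S,t}=Y_{S',t}$ identically. Since $\mathcal K$ is connected, all the digits agree with probability at least $1-\delta$.

Fix one of them, $Y$, and let $p=\Pr(Y=1)$. Since (II) fails, for each source $\tau$ of $H$ some $Y_{S,t}$ does not depend on $U_\tau$. Redrawing $U_\tau$ therefore changes $Y$ with probability at most $2\delta$. Redrawing all $q$ sources of $H$ in turn gives an independent copy of $Y$, which differs from $Y$ with probability $2p(1-p)$. Hence

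$$p(1-p)\le q\,\delta.$$

This inequality involves only entries of a table, so it also holds for limits of network tables. The modified disjunctive model violates it, with $p=1/2$ and $\delta=0$. QED

The last inequality extends to several experiments the principle that near-perfect agreement requires a common ancestor (see Steudel and Ay 2015). Both violations persist under small changes of the parameters, so they also occur in positive and faithful models.

**Corollary 1:** Suppose that every experiment in $\mathcal E$ sets at most $k$ variables. Number $V$ in a causal order of $G$. Let $C$ have no latent variables and an arrow $i\to j$ exactly when $0<j-i\le k+1$. Then $G\preceq C$.

**Proof:** No $k+1$ consecutive variables are set, so in $C_S$ each variable has a directed path to every later free variable. Thus $I_C(S,t)=\{s\in S:s<t\}$, which gives (I). This set determines the first free variable, which is therefore the same throughout any cluster. Its error term reaches all free variables, which gives (II). QED

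**Corollary 2:** Let $N\ge3$. If no two distinct structures without latent variables satisfy both $G\preceq H$ and $H\preceq G$, then $\mathcal E$ contains at least $N$ experiments of size at least $N-2$. The $N$ experiments $V\setminus\{t\}$ suffice.

**Proof:** Fix $s\ne t$. Let $G$ consist of the paths $s\to w\to t$ for all other $w$, and let $H$ add $s\to t$. Then $G_S$ and $H_S$ have the same ancestral relations unless $S$ is $V\setminus\{t\}$ or $V\setminus\{s,t\}$. If the design contains neither, (I) and (II) hold in both directions, with $\tau=\sigma$.

So if $j$ of the experiments $V\setminus\{t\}$ are missing, the design contains at least $j(N-1)/2\ge j$ experiments of size $N-2$. The last claim follows from (I), since $I_G(V\setminus\{t\},t)$ is the set of parents of $t$. QED

## Appendix C

The next lemma is a version of the one-to-one generators of Pearl (1995) and Gunsilius (2021) in which values set from outside can also be recognized. Hiding messages by rejection sampling is a standard device in steganography (Hopper, Langford, and von Ahn 2002).

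**Lemma 2:** For any standard Borel space of messages, there are a random key $K$ and maps $\mathrm{enc}$ and $\mathrm{dec}$ such that, for every density $p$ on $[0,1)$, every message $w$, and every $x\in[0,1)$:

(a) $\mathrm{enc}(p,w,K)$ has density $p$;

(b) $\mathrm{dec}(\mathrm{enc}(p,w,K),K)=w$ almost surely;

(c) $\mathrm{dec}(x,K)$ is almost surely the failure symbol $\bot$.

The maps are jointly Borel along any Borel family of densities.

**Proof:** Let $\Gamma$ be the set of numbers in $[0,1)$ whose decimal digits are all 0 or 1. For every $j$, the difference set $\Gamma-\Gamma$ is covered by $3^j$ intervals of length $2\cdot10^{-j}$. So it is null, as is $\Gamma$. Choose a Borel injection $\gamma$ of the messages into $\Gamma$. Its image and its inverse are Borel.

The key consists of independent uniform variables $K_1,K_2,\ldots$ and $T_0,T_1,\ldots$. With addition modulo 1, the variables $Z_j=K_j+\gamma(w)$ are independent and uniform. Write $p=\sum_{i\ge1}p_i$, where $p_i=\min(p,i)-\min(p,i-1)$ takes values in $[0,1]$. Use $T_0$ to select $i$ with probability $\int p_i$, and let $\mathrm{enc}$ return the first $Z_j$ with $T_j<p_i(Z_j)$. One exists almost surely; otherwise return 0. Given $i$, the output has density $p_i/\int p_i$, which proves (a).

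Let $\mathrm{dec}(x,K)$ be $\gamma^{-1}(x-K_j)$ for the first $j$ at which this is defined, and $\bot$ if there is none. The sets $K_j+\Gamma$ are almost surely disjoint because $\Gamma-\Gamma$ is null, which proves (b). A fixed $x$ almost surely lies in none of them, which proves (c). QED

This already settles figure 1. Given a regular model of structure 1, include the error term of $x$ in $u$ and an independent key in $v$. Generate $y$ by $\mathrm{enc}$, with its original conditional density and with the value of $x$ as the message. Let $z$ decode $y$. If decoding succeeds, $z$ has the value of $x$. If it fails, then almost surely $y$ was set, so in a single-variable experiment $x$ was free, and $z$ can compute it from $u$. In either case $z$ applies its original mechanism without using an arrow from $x$.

**Theorem 3:** Let $G$ and $H$ each have a latent parent of all observed variables, and let $\mathcal E$ be any design. The following are equivalent:

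(a) For each $S\in\mathcal E$, the graphs $G_S$ and $H_S$ have the same d-separations among observed variables.

(b) $I_G(S,t)=I_H(S,t)$ for every $S\in\mathcal E$ and every free $t$.

(c) Every regular model of either structure has a twin in the other.

**Proof:** A set variable $s$ is d-connected to a free variable $t$ given the empty set exactly when $s\in I_G(S,t)$. So (a) implies (b).

For the converse, consider observed variables $v,w$ and a conditioning set $Z$. Form the moral graph of the ancestors of $\{v,w\}\cup Z$ in $G_S$. The common latent parent is adjacent to each free variable in this graph and to each set variable with a child in it. All other set variables are isolated. Thus $v$ and $w$ are d-connected given $Z$ exactly when each is free or belongs to $I_G(S,t)$ for some free $t\in\{v,w\}\cup Z$. So (b) implies (a).

If (b) fails, then (I) fails in one direction, and the corresponding disjunctive model has no twin. So (c) implies (b).

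Finally, assume (b). Take a regular model of $G$, with latent variables $U$ and conditional densities $p_t$. Apply lemma 2 with assignments to subsets of $V$ as the messages, and take an independent key $K^t$ for each $t$. For every $S\subsetneq V$ and assignment $x$, define $Y^{S,x}$ recursively in a causal order of $G$. Put $Y_s^{S,x}=x_s$ for $s\in S$, and for free $t$ put

$$Y_t^{S,x}=\mathrm{enc}\Big(p_t\big(\cdot\mid Y^{S,x}_{\mathrm{pa}_G(t)},U\big),\ (J,x_J),\ K^t\Big),\qquad J=I_G(S,t),$$

where $\mathrm{pa}_G(t)$ denotes the observed parents. The key $K^t$ is independent of $U$ and of the earlier variables. By lemma 2a, $Y^{S,x}$ therefore has the distribution that the given model produces under $(S,x)$.

Every free ancestor $v$ of $t$ in $G_S$ satisfies $I_G(S,v)\subseteq J\subseteq S$. By lemma 1, it encodes the same message under $(S,x)$ as under $(J,x_J)$. Induction over these ancestors gives

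$$Y_t^{S,x}=Y_t^{J,x_J}.\tag{$*$}$$

Now define a model of $H$ whose common latent parent carries $U$ and all the keys. A free variable $t$ computes $\mathrm{dec}(X_v,K^v)$ for each of its observed parents $v$ in $H$. If the result is $\bot$, it notes the assignment of $X_v$ to $v$. Otherwise it notes the assignments in the decoded message. If the notes form a consistent assignment $(J,x_J)$ with $t\notin J$, it outputs $Y_t^{J,x_J}$, which it can compute from the latent parent. Otherwise it outputs 0.

Fix $S\in\mathcal E$ and $x$. I show that $X_t=Y_t^{S,x}$ almost surely, by induction in a causal order of $H$. By lemma 2c, each set parent of $t$ is noted with its assigned value. By the induction hypothesis and lemma 2b, each free parent $v$ reports the assignment to $I_G(S,v)=I_H(S,v)$. The notes of $t$ are therefore exactly the assignment to $I_H(S,t)=I_G(S,t)$, and $(*)$ completes the induction. So the two models are twins. The other direction is symmetric. QED

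**Corollary 3:** Let $G$ be any structure with an arrow $s\to t$ between observed variables, and let $W$ be the set of potential mediators.

(a) If no experiment in $\mathcal E$ sets all of $W\cup\{s\}$ and leaves $t$ free, then every regular model of $G$ has a twin whose structure lacks the arrow $s\to t$.

(b) If $\mathcal E$ contains such an experiment and all single-variable experiments, then some regular model of $G$ has no such twin.

**Proof:** For (a), choose a causal order of $G$ that lists the observed ancestors of $s$, then $s$, then $W$, then $t$, and then the descendants of $t$. Let $G'$ be the complete graph in this order, with a latent parent of all variables. Merging the latent variables turns a regular model of $G$ into one of $G'$. Let $H$ be $G'$ without $s\to t$.

In $G'_S$, every set variable has an arrow to every later free variable. The only such arrow that $H_S$ can lack is $s\to t$. But if $s$ is set and $t$ is free, then by hypothesis some $w\in W$ is free, and $H_S$ contains $s\to w\to t$. So $I_{G'}=I_H$ on the design, and theorem 3 provides the twin. It also shows that $G'$ and $H$ have the same d-separations in each experiment, so that faithfulness is preserved when $G=G'$.

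For (b), take the disjunctive model of $G$. The proof of theorem 2 shows that the structure $H$ of any twin satisfies (I). By the single-variable experiments, every ancestral relation among the observed variables of $G$ holds in $H$. For the given experiment $S$, (I) yields a directed path from $s$ to $t$ in $H_S$. An interior vertex of this path would be free, and hence outside $W$. It would then be an ancestor of $s$ or a descendant of $t$ in $H$, which creates a cycle. So the path is the arrow $s\to t$. QED
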